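# Logarithmic Recourse for Approximate Average Stability in Online Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online assignment game, buyers arrive one at a time to a market with $m$ sellers. A randomized algorithm is $\kappa$-stable on average if, after every arrival, the expected utilities of any buyer and any seller add up to at least $\kappa$ times the utility they could generate together. We determine how much rematching of earlier buyers this requires, for arbitrary valuations fixed in advance and individually rational prices without side payments. For every fixed $\kappa\in(0,1)$, an amortized number of $\Theta(\log m)$ rematches per buyer is necessary and sufficient. The same guarantee on the realized utilities takes $\Theta(m)$. With no rematches, which is the free disposal model, the best $\kappa$ is $\Theta(1/\sqrt m)$. This proves a conjecture of Martinez, Garrido-Lucero, and Grandi, with the exact rate.

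**Keywords.** Online Matching, Assignment Game, Approximate Core, Recourse

## 1 Introduction

Shapley and Shubik [21] proved that every assignment game has a stable allocation: a matching and prices under which no buyer and seller would gain by leaving their partners to trade together. Stability is fragile when buyers arrive over time. A newcomer may outbid an earlier buyer, who then outbids another, until every contract in the market has been rewritten.

Martinez, Garrido-Lucero, and Grandi [19] asked how close to stable an online market can remain. Their most demanding metric is the approximate core, which requires every buyer–seller pair to obtain a fraction $\kappa$ of the utility it could generate. When generated utilities depend on both partners and sellers may drop their buyers (*free disposal*), they showed that no constant $\kappa>0$ is attainable ex-post or ex-ante. They conjectured the same for their remaining level, the *average* one, where the requirement is placed on expected utilities. This leaves a broader question: how many earlier decisions must a market revisit to stay approximately stable?

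**Contributions.** We answer this question up to constant factors for each fixed $\kappa\in(0,1)$. Throughout, there are $m$ fixed sellers, the instance does not depend on the algorithm's coins, every realized allocation is individually rational, and there are no side payments. The *recourse* of an algorithm is the amortized number of contracts that a buyer signs after her arrival.

- We give an algorithm whose expected utilities lie in the $(1-\varepsilon)$-approximate core after every arrival, with recourse $O(\varepsilon^{-4}\log m)$. The bound depends neither on the valuations nor on the number of buyers.

- We prove that every constant average guarantee needs recourse $\Omega(\log m)$. For each recourse between $1$ and $\log m$, we find the best guarantee up to a constant factor. For example, one rematch per buyer yields $\Theta(\log\log m/\log m)$.

- We show that a constant ex-post or ex-ante guarantee needs recourse $\Omega(m)$. Averaging therefore brings an exponential saving.

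- We prove the conjecture of [19]. Under free disposal the best average guarantee is $\Theta(m^{-1/2})$. If the algorithm also knows that there are at most $n$ buyers and that positive generated utilities differ by a factor of at most $W$, it is $\Theta(\max\{m^{-1/2},n^{-1/3},(\log W)^{-1/2}\})$.

**Related work.** The closest work is [19], whose metrics we use. It observes that the analysis of *Ranking* [17, 1, 9, 10] gives an average guarantee of $1-1/e$ in vertex-weighted markets. It also notes that the results of [11] give more than $1/2$ under free disposal if side payments are allowed. Social welfare behaves very differently from the core: under free disposal [13], a $0.6$ fraction of the optimum is attainable [12].

Online matching with recourse goes back to Grove et al. [15]. That literature mostly maintains the size, weight, or load of an assignment [3, 16, 18, 22]. These are aggregate objectives, whereas the core protects each pair, however small its utility. Markets without transfers that change over time are studied in [5, 6]. To our knowledge, no $o(m)$ recourse bound independent of the valuations was known for the approximate core.

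We borrow several classical tools: deferred acceptance [14], ascending auctions [8, 4] with multiplicative increments as in [23], and the fact that spare capacity creates augmenting paths of logarithmic length, used for instance in [7]. Section 4 uses nested neighborhoods as in [17], and a split into full and non-full sellers inspired by [2]. The term *threat level* is adapted from [20, 19].

**Outline.** Section 2 defines the model and states the main theorem. Section 3 gives the algorithms with recourse and shows their tightness. Section 4 treats free disposal. Section 5 concludes, and Appendix A contains the remaining proofs.

## 2 The Online Assignment Game

An instance $\Gamma$ has a set $S$ of $m\ge2$ sellers and buyers $1,\dots,n$, numbered in order of arrival. The *generated utility* $a_{ij}\ge0$ is buyer $i$'s valuation of seller $j$'s house minus $j$'s own valuation. We describe a price by the utility it leaves to the seller. Logarithms are in base 2 unless indicated.

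**Definition 2.1.** A **contract** is a triple $(i,j,v)$ with $0\le v\le a_{ij}$. It gives utility $v_j=v$ to seller $j$ and $u_i=a_{ij}-v$ to buyer $i$. An **allocation** is a set of contracts in which no agent appears twice. Agents without a contract have utility $0$.

Allocations are thus individually rational. An online algorithm knows $S$ but not $n$. At time $t$ it learns $(a_{tj})_{j\in S}$ and outputs an allocation among the sellers and the first $t$ buyers. The instance is fixed before the algorithm draws its coins.

**Definition 2.2.** A **rematch** at time $t$ is a contract of a buyer $i<t$ that is present at time $t$ but not at time $t-1$. An algorithm has **recourse** $r$ if, on every instance, its expected total number of rematches is at most $rn$.

A new partner, a new price, and the recall of an unmatched buyer each count as a rematch. Recourse $0$ is the edge-weighted model with free disposal of [19]. Our definition also lets an algorithm cancel a contract before its seller is needed again. At recourse $0$ this adds no power, since postponing the cancellation harms no agent.

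**Definition 2.3** ([19])**.** For utility vectors $(u,v)$, let
$$\kappa(u,v):=\min_{(i,j):\,a_{ij}>0}\frac{u_i+v_j}{a_{ij}}.$$
Let $(u,v)$ be the random final utilities of an algorithm on $\Gamma$. Its **ex-post** guarantee $\kappa^{\rm post}$ is the worst realization of $\kappa(u,v)$. Its **ex-ante** guarantee is $\kappa^{\rm ante}:=\mathbb E[\kappa(u,v)]$. Its **average** guarantee is $\kappa^{\rm avg}:=\kappa(\mathbb E u,\mathbb E v)$.

For $\gamma\in\{\text{post},\text{ante},\text{avg}\}$, we write $\kappa^\gamma(m,r)$ for the supremum, over algorithms with recourse $r$, of their worst guarantee over nonzero instances with $m$ sellers.

A prefix of an instance is an instance, so a worst-case guarantee holds after every arrival. Summing over a matching shows that, if $\kappa^{\rm avg}\ge\kappa$, every coalition expects at least $\kappa$ times the welfare it could produce alone. In particular, $\kappa^{\rm avg}\le1$.

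**Example 2.4.** Alice generates $(10,1)$ with two sellers. She is matched with the first and keeps all $10$. Bob then arrives and generates $(1000,100)$.

With probability $0.99$, let Bob displace Alice and leave $20$ to the first seller. Otherwise, let him match with the second seller, who receives all $100$. In the first case Alice and the second seller both get nothing, so $\kappa^{\rm ante}\le0.01$. Yet the second seller expects $1$, and checking the four pairs gives $\kappa^{\rm avg}=0.99$. A small probability on a valuable contract has replaced a rematch.

**Theorem 2.5.** *The following hold for all $m\ge2$, with absolute implied constants.*

1. *For every $\varepsilon\in(0,1)$, some algorithm with recourse $O(\varepsilon^{-4}\log m)$ has $\kappa^{\rm avg}\ge1-\varepsilon$ on every instance.*
2. *For $1\le r\le\log m$,*
$$\kappa^{\rm avg}(m,r)=\Theta\!\left(\frac r{\log m}\,\log\frac{2\log m}{r}\right).$$
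3. *For $1\le r\le m$, $\kappa^{\rm ante}(m,r)=\Theta(r/m)$. For $r<(m-1)/2$, $\kappa^{\rm post}(m,r)=0$.*
4. *$\dfrac1{6\sqrt m}\le\kappa^{\rm avg}(m,0)\le\dfrac{12}{\sqrt m}$.*

By the first two parts, for each fixed $\kappa\in(0,1)$, the least recourse that guarantees $\kappa^{\rm avg}\ge\kappa$ is $\Theta(\log m)$ as $m\to\infty$.

## 3 Recourse and Stability

An ordinary auction lets every displaced buyer bid again at once, which creates long chains of rematches. We instead let buyers wait, and run the auction only when many of them compete for few sellers. Each bid can then be charged to a buyer whose demands decrease. In the meantime, waiting buyers are compensated through contracts that they hold with some probability.

### 3.1 Lazy Auction

This subsection describes a deterministic procedure, *Lazy*. It only keeps records, from which the actual allocations will be drawn.

Fix $\varepsilon\in(0,1]$ and an integer $K\ge2$, and put
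$$Q:=K(K+1),\qquad M:=3m^2,\qquad \Lambda:=1+\log_{1+\varepsilon}(M/\varepsilon).$$
Let $b_{ij}$ be $a_{ij}$ rounded down to an integer power of $1+\varepsilon$, with zeros unchanged, and let $b_i^*:=\max_jb_{ij}$. The procedure maintains a matching $H$, initially empty.

**Definition 3.1.** The **threat level** of seller $j$ is $\beta_j:=b_{ij}$ if $(i,j)\in H$, and $\beta_j:=0$ if $j$ is unmatched in $H$. The threat level of buyer $i$ is
$$\alpha_i:=\max\bigl(\{0\}\cup\{b_{ij}: b_{ij}>\beta_j\}\bigr).$$
Her **demanded** and **acceptable** sellers are, respectively,
$$D(i):=\{j: b_{ij}=\alpha_i>\beta_j\},\qquad N(i):=\{j:b_{ij}\ge\alpha_i\}.$$
She is **live** if $\alpha_i>0$, **urgent** if $\alpha_i>\varepsilon b_i^*/M$, and **waiting** if she is live and unmatched in $H$.

For a set $X$ of buyers, $D(X)$ and $N(X)$ denote the unions of these sets. By definition,
$$b_{ij}\le\max\{\alpha_i,\beta_j\}\quad\text{for every pair }(i,j).\tag{1}$$

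A **round** on a set $X$ of waiting buyers uses the values $\alpha_i$ and sets $D(i)$ as they are when it starts. The buyers of $X$ act in non-increasing order of $\alpha_i$. If some $j\in D(i)$ has not yet received a bid in this round, buyer $i$ **bids** on one such $j$ and replaces $j$'s partner in $H$. Otherwise she **drops**.

Each seller also has $Q$ numbered **slots**, each with room for one buyer. A buyer in a slot is **parked** at that seller. A **move** transfers a parked buyer to a free slot of another seller that she finds acceptable. Finally, there are $M$ numbered **tickets**.

**Algorithm 1 (*Lazy*).** When buyer $t$ arrives:

1. While one of the following rules applies, apply it.
   - (R1) If a set $X$ of urgent waiting buyers has $|X|>K|D(X)|$, run a round on $X$.
   - (R2) If more than $2m^2$ buyers are waiting, run a round on all of them.
2. Free the tickets of buyers who are no longer live, and the slots of buyers who are no longer urgent.
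3. If $t$ is live, give her a free ticket. If she is urgent, park her at an acceptable seller, using as few moves as possible.

**Lemma 3.2.** *Algorithm 1 is well defined and has the following properties.*

*(a) Each $\beta_j$ is non-decreasing and each $\alpha_i$ is non-increasing.*

*(b) After each arrival, every live buyer holds the ticket she received on arrival, and every urgent buyer is parked at an acceptable seller.*

*(c) On $n$ buyers, there are at most $n\bigl(1+\Lambda/(K-1)\bigr)$ bids and at most $n\log_Km$ moves.*

*Proof.* A seller receives at most one bid per round, from a buyer with $b_{ij}>\beta_j$. So each bid increases $\beta_j$, which proves (a). It follows that $N(i)$ only grows, and that a buyer never becomes live or urgent again. A buyer matched in $H$ finds her partner acceptable, because she did when she bid.

*Bids.* Suppose that $i$ drops in a round. Every $j\in D(i)$ has then received a bid from a buyer whose threat level at the start of the round was at least $i$'s. Hence $\beta_j\ge b_{ij}$ for all these sellers, and $\alpha_i$ strictly decreases. A buyer therefore drops at most $m$ times. She drops at most $\Lambda$ times in rounds that she enters as an urgent buyer, since $(\varepsilon b_i^*/M,\,b_i^*]$ contains at most $\Lambda$ powers of $1+\varepsilon$.

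An (R1) round has at most $|D(X)|$ bids and more than $(K-1)|D(X)|$ drops. These rounds thus contain at most $n\Lambda/(K-1)$ bids in total. An (R2) round has at most $m$ bids and at least $m^2$ drops. There are at most $nm$ drops overall, so these rounds contain at most $n$ bids. Every round contains a drop, so Step 1 terminates.

*Tickets.* After Step 1, at most $2m^2$ buyers are waiting and at most $m$ are matched in $H$. So at most $M$ buyers are live, and a ticket is free if $t$ needs one.

*Moves.* After Step 1, every set $X$ of urgent buyers satisfies
$$|X|\le(K+1)\,|N(X)|.\tag{2}$$
Indeed, the members of $X$ that are matched in $H$ have distinct partners in $N(X)$. The other members form a set $X'$ with $|X'|\le K|D(X')|\le K|N(X)|$, because (R1) does not apply.

Earlier buyers who remain urgent are still parked at acceptable sellers. Suppose $t$ is urgent. Let $S_0:=N(t)$, which is nonempty, and let $S_{h+1}:=S_h\cup N(X_h)$, where $X_h$ is the set of buyers parked in $S_h$. If $S_h$ has no free slot, then $|X_h|=Q|S_h|$, and (2) gives $|S_{h+1}|\ge K|S_h|$. The first $h$ for which $S_h$ has a free slot therefore satisfies $K^h\le m$.

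Tracing the construction backwards gives distinct sellers $j_0\in S_0,\dots,j_h\in S_h$ such that $j_h$ has a free slot and each $j_{\ell+1}$ is acceptable to a buyer parked at $j_\ell$. Moving these $h$ buyers, the last one first, frees a slot for $t$ at $j_0$. ∎

The tickets take care of the buyers who are not urgent. The algorithm *Lottery* draws one ticket uniformly at the outset. It matches the current holder $i$ of that ticket with a seller maximizing $a_{ij}$, and gives her the whole generated utility. Tickets are handed out only on arrival, so *Lottery* makes no rematch. A live buyer expects at least $b_i^*/M$. Hence, under *Lottery*,
$$\mathbb E u_i\ge\alpha_i/\varepsilon\quad\text{for every buyer }i\text{ who is not urgent}.\tag{3}$$

**Proposition 3.3.** *For every integer $K$ with $2\le K\le m$, some algorithm with recourse $O\bigl(\log m/(K^2\log K)\bigr)$ has $\kappa^{\rm avg}\ge1/(4K^2)$ on every instance.*

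*Proof.* Run *Lazy* with $\varepsilon=1$. At the outset, choose uniformly one of the following $Q+2$ algorithms.

- Follow $H$, and give the generated utilities to the sellers.
- For a fixed $s\in\{1,\dots,Q\}$, match each seller with the buyer in its slot $s$, and give the generated utilities to the buyers.
- Run *Lottery*.

The first option gives $\mathbb Ev_j\ge\beta_j/(Q+2)$. We also have $\mathbb Eu_i\ge\alpha_i/(Q+2)$, by Lemma 3.2(b) if $i$ is urgent and by (3) otherwise. Since $Q+2\le2K^2$ and $b_{ij}\ge a_{ij}/2$, inequality (1) gives the guarantee.

Each rematch of the first option comes from a bid. The $Q$ slot options together make at most one rematch per move. The recourse is therefore at most
$$\frac{1+\Lambda/(K-1)+\log_Km}{Q+2}.$$
The claim follows from $\Lambda=O(\log m)$, $K-1\ge\log K$, and $K\le m$. ∎

### 3.2 Approaching the Core

With $K=2$, Proposition 3.3 gives $\kappa^{\rm avg}\ge1/16$ at logarithmic recourse. To reach $1-\varepsilon$, we use *Lazy* to restrict an ordinary ascending auction. We split each buyer into many copies, so that parking takes only a small share of any seller and can serve as an outside option of value $\alpha_i$. The auction then has to handle only pairs whose generated utility is close to $\beta_j$. Its work at seller $j$ can be charged to the changes of $\beta_j$, which Lemma 3.2 bounds.

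Fix $\varepsilon\in(0,1/5]$, and put $k:=\lceil6/\varepsilon\rceil$ and $\delta:=\varepsilon/k$. We run *Lazy* with this $\varepsilon$ and $K=2$, so each seller has $6$ slots. When a buyer arrives, we feed $k$ identical copies of her to *Lazy*.

By Definition 3.1, all copies of buyer $i$ have the same threat level $\alpha_i$. We call $i$ live or urgent when her copies are. By Lemma 3.2, the total numbers of bids and moves satisfy
$$n_{\rm bid}\le kn(1+\Lambda),\qquad n_{\rm move}\le kn\log m.\tag{4}$$

Call a pair $(i,j)$ **open** if $b_{ij}>\delta\beta_j$. A pair that is not open never becomes open. We maintain a second matching $\nu$, between the original buyers and the sellers, and a number $q_j$ for each seller. Initially $\nu$ is empty and $q_j=0$.

**Algorithm 2 (*Restricted auction*).** After *Lazy* has processed the copies of the new buyer, repeat the following step, called a **raise**, as long as possible.

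1. Take a buyer $i$, unmatched in $\nu$, who has an open pair with $b_{ij}-q_j>\alpha_i$.
2. Among her open pairs, choose $(i,j)$ maximizing $b_{ij}-q_j$.
3. Set $w_i:=b_{ij}-q_j$, then increase $q_j$ by $\varepsilon b_{ij}$, and let $i$ replace $j$'s partner in $\nu$.

Whenever $i$ is unmatched in $\nu$, we define $w_i:=\alpha_i$.

**Lemma 3.4.** *The total number of raises satisfies*
$$n_{\rm raise}\le n_{\rm bid}\Bigl(2+\log_{1+\varepsilon}\frac1{\varepsilon\delta}\Bigr).$$
*Moreover, after each arrival:*

*(a) $w_i+q_j\ge b_{ij}$ for every open pair;*

*(b) $w_i+q_j=(1+\varepsilon)b_{ij}$ and $w_i>0$ for $(i,j)\in\nu$, and $q_j=0$ if $j$ is unmatched in $\nu$.*

*Proof.* A raise on $(i,j)$ has $b_{ij}>\alpha_i$, so $b_{ij}\le\beta_j$ by (1). Just before the raise we thus have
$$q_j<b_{ij}\le\beta_j\qquad\text{and}\qquad b_{ij}>\delta\beta_j.$$
The raise replaces $q_j$ by at least $\max\{(1+\varepsilon)q_j,\ \varepsilon\delta\beta_j\}$.

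Suppose $R\ge2$ raises occur at $j$ while $\beta_j$ keeps one value. Just before the last of them,
$$\varepsilon\delta\beta_j(1+\varepsilon)^{R-2}\le q_j<\beta_j.$$
So $R\le2+\log_{1+\varepsilon}(1/(\varepsilon\delta))$. Raises require $\beta_j>0$, and each positive value of $\beta_j$ is created by a bid. This proves the bound, and in particular the auction stops.

If $i$ is unmatched in $\nu$, then (a) is the stopping condition. If she is matched, (a) held at her last raise, by the choice of $j$. Since then, no $q_j$ has decreased and no pair has become open.

For (b), $q_j$ changes only when $j$ receives a new partner, and a seller matched in $\nu$ stays matched. ∎

Everything so far is deterministic. Now let each buyer, on arrival, select one of her $k$ copies uniformly and independently. She keeps this selection forever. We consider three algorithms.

- ***Main.*** An urgent buyer who is unmatched in $\nu$ **claims** the seller at which her selected copy is parked. A claimed seller is matched with its earliest-arrived claimant, who receives the whole generated utility. An unclaimed seller $j$ with $(i,j)\in\nu$ signs the contract $(i,j,q_j/(1+\varepsilon))$.
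- ***Bids.*** A buyer whose selected copy is matched in $H$ signs with that seller, who receives the whole generated utility.
- ***Lottery***, as before, where a buyer holds the tickets of her copies. It still makes no rematch and satisfies (3).

In *Main*, a buyer claims at most one seller, and claims none if she is matched in $\nu$. Also, $q_j/(1+\varepsilon)\le b_{ij}\le a_{ij}$ for $(i,j)\in\nu$, by Lemma 3.4(b). So *Main* outputs an allocation.

**Theorem 3.5.** *Choose at the outset Main, Bids, or Lottery, with probabilities $1-2\varepsilon$, $\varepsilon$, and $\varepsilon$. The resulting algorithm has $\kappa^{\rm avg}\ge1-5\varepsilon$ on every instance. In every realization it makes $O(n\varepsilon^{-4}\log m)$ rematches.*

*Proof.* *Stability.* Under *Bids*, seller $j$ receives at least $\beta_j$ with probability at least $1/k$. Overall, $\mathbb Ev_j\ge\varepsilon\beta_j/k=\delta\beta_j$. Hence $\mathbb Ev_j\ge b_{ij}$ for every pair that is not open.

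For the open pairs, put $\rho:=(1-2\varepsilon)(1-\varepsilon)/(1+\varepsilon)$. We show that
$$\mathbb Ev_j\ge\rho\,q_j\quad\text{and}\quad\mathbb Eu_i\ge\rho\,w_i\qquad\text{for all }i,j.\tag{5}$$

At most $6$ copies are parked at a given seller, and each is selected with probability $1/k$. The seller is thus claimed with probability at most $6/k\le\varepsilon$. Under *Main*, each pair $(i,j)\in\nu$ therefore signs with probability at least $1-\varepsilon$. The seller then receives $q_j/(1+\varepsilon)$. By Lemma 3.4(b), the buyer receives
$$a_{ij}-\frac{q_j}{1+\varepsilon}\ge\frac{w_i}{1+\varepsilon}.$$
This proves (5) for all agents matched in $\nu$. The other sellers have $q_j=0$.

Now let $i$ be unmatched in $\nu$, so that $w_i=\alpha_i$. Suppose she is urgent. All her copies are then parked at acceptable sellers. Conditionally on her selection, another buyer claims the same seller with probability at most $6/k\le\varepsilon$. So under *Main* she receives at least $\alpha_i$ with probability at least $1-\varepsilon$. If she is not urgent, then *Lottery*, which is run with probability $\varepsilon$, gives $\mathbb Eu_i\ge\alpha_i$ by (3). This completes the proof of (5).

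By Lemma 3.4(a), open pairs satisfy $\mathbb Eu_i+\mathbb Ev_j\ge\rho\,b_{ij}$. Hence every pair satisfies
$$\mathbb Eu_i+\mathbb Ev_j\ge\frac{\rho}{1+\varepsilon}\,a_{ij}\ge(1-5\varepsilon)\,a_{ij}.$$

*Recourse.* *Lottery* makes no rematch, and *Bids* makes at most $n_{\rm bid}$.

Under *Main*, the contract of seller $j$ is determined by its claimants, its partner in $\nu$, and $q_j$. It changes only if a raise occurs at $j$, or a claim on $j$ starts or ends. Buyers never become urgent again. So a claim starts only when its buyer arrives, is displaced by a raise, or has her selected copy moved. Each claim ends at most once. The number of rematches under *Main* is therefore at most
$$n_{\rm raise}+2\,(n+n_{\rm raise}+n_{\rm move}).$$
We have $k=O(\varepsilon^{-1})$ and $\Lambda=O(\varepsilon^{-1}\log(m/\varepsilon))$. By (4) and Lemma 3.4, the rematches of either algorithm number
$$O\bigl(n\,\varepsilon^{-3}\log(m/\varepsilon)\log(1/\varepsilon)\bigr)=O(n\,\varepsilon^{-4}\log m).\qquad∎$$

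Replacing $\varepsilon$ by $\varepsilon/5$ proves part 1 of Theorem 2.5.

### 3.3 Tightness

We next build a market with layers of sellers that grow in size and shrink in value. As a buyer ages, newer buyers crowd her out of each layer, and she must be offered the next one.

**Proposition 3.6.** *Let $\kappa\in(0,1]$ and $c:=\lceil8/\kappa\rceil$. If an algorithm with recourse $r$ has $\kappa^{\rm avg}\ge\kappa$ on every instance with $m$ sellers, then*
$$r\ge\frac\kappa2\left\lfloor\frac{\log(m/2)}{2\log c}\right\rfloor-1.$$

*Proof.* Let $L$ be the integer part in the statement. We may assume $L\ge1$. Put $C:=c^2$. For $\ell=1,\dots,L$, layer $\ell$ has $C^\ell$ sellers, indexed by the residues modulo $C^\ell$. This uses at most $2C^L\le m$ sellers.

There are $n=C^L$ buyers. The *neighbor* of buyer $i$ in layer $\ell$ is the seller with index $i\bmod C^\ell$, with whom she generates $c^{\,i-\ell}$. All other generated utilities are zero.

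Fix a layer $\ell$ and a time $T\le n$ that is a positive multiple of $C^\ell$. Consider the block of buyers $T-C^\ell<i\le T$. Let $x_{ih}$ be the probability that, at time $T$, buyer $i$ is matched with her neighbor in layer $h$.

Take $i$ in the block, and let $j$ be her neighbor in layer $\ell$. No later buyer who values $j$ has arrived. So $v_j\le a_{ij}/c$ unless $j$ is matched with $i$. Likewise, $u_i\le a_{ij}/c$ unless $i$ is matched with her neighbor in some layer $h\le\ell$. Dividing the guarantee for $(i,j)$ at time $T$ by $a_{ij}$ gives
$$\kappa\le x_{i\ell}+\frac2c+\sum_{h<\ell}c^{\,\ell-h}x_{ih}.$$

We sum this inequality over the block. Layer $h$ holds at most $C^h$ buyers, so the last terms add up to at most
$$\sum_{h<\ell}c^{\,\ell-h}C^h=C^\ell\sum_{h<\ell}c^{-(\ell-h)}\le\frac{2C^\ell}{c}.$$
Therefore $\sum_ix_{i\ell}\ge(\kappa-4/c)\,C^\ell\ge\kappa C^\ell/2$.

For each layer, the blocks partition the buyers. Summing over blocks and layers, the expected number of distinct pairs that are ever matched is at least $\kappa nL/2$. At most $n$ of these pairs are formed on their buyer's arrival, and each of the others requires a rematch. ∎

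The proof counts only changes of partner, so it remains valid if prices can be revised for free.

*Proof of Theorem 2.5, part 2.* Put $z:=(\log m)/r\in[1,\log m]$. We must show that $\kappa^{\rm avg}(m,r)=\Theta(\log(2z)/z)$.

Consider an algorithm with recourse $r$ and guarantee $\kappa>0$. Since $c\le9/\kappa$, Proposition 3.6 gives
$$3r\ge r+2\ge\frac{\kappa\log m}{4\log(9/\kappa)},$$
that is, $\kappa z\le12\log(9/\kappa)$. If $\kappa\ge1/z$, this yields $\kappa\le12\log(9z)/z$. If $\kappa<1/z$, the same bound is immediate.

Conversely, apply Proposition 3.3 with $K:=\max\{2,\lceil\sqrt{z/\log(2z)}\,\rceil\}$, which is at most $m$. Then $K^2=\Theta(z/\log(2z))$ and $K^2\log K=\Theta(z)$. The guarantee is $\Omega(\log(2z)/z)$ and the recourse is $O(r)$. Running this algorithm with a suitable constant probability, and matching nobody otherwise, brings the recourse down to $r$. ∎

At the other two levels of [19], recomputing the allocation from scratch is optimal up to a constant factor. The next statement, proved in Appendix A, contains part 3 of Theorem 2.5.

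**Proposition 3.7.** *For $1\le r\le m$, we have $r/m\le\kappa^{\rm ante}(m,r)\le4r/m$. An algorithm needs recourse at least $(m-1)/2$ to have a positive worst-case ex-post guarantee, and also to have $\kappa^{\rm avg}=1$ on every instance.*

Logarithmic recourse thus needs both averaging and approximation.

## 4 Free Disposal Model

We turn to recourse $0$. The **spread** of an instance is the largest ratio between two of its positive generated utilities.

**Theorem 4.1.** *Let $m,n,W\ge2$ be known to the algorithm. Over instances with $m$ sellers, at most $n$ buyers, and spread at most $W$, the best worst-case average guarantee with recourse $0$ is*
$$\Theta\Bigl(\max\bigl\{m^{-1/2},\ n^{-1/3},\ (\log W)^{-1/2}\bigr\}\Bigr).$$

The obstacle is that a buyer cannot know which of her sellers will attract no further interest. She cannot satisfy them all, so she has to keep her own contract.

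**Proposition 4.2.** *Let $k\ge1$ be an integer. No algorithm with recourse $0$ guarantees $\kappa^{\rm avg}>4/k$ on all instances with $2k^2$ sellers, $k^3$ buyers, and spread at most $2^{k^2}$.*

*Proof.* Order the sellers uniformly at random as $j_1,\dots,j_{2k^2}$. Buyers arrive in $k^2$ phases of $k$ buyers each. A buyer of phase $t$ generates $2^t$ with each of $j_t,\dots,j_{2k^2}$, and $0$ with the other sellers. Suppose an algorithm guarantees $\kappa$ for every ordering. Expectations below are over both the ordering and the algorithm's coins.

Let $s\le t$. Given the coins and the input up to phase $s$, the seller $j_t$ is uniform among more than $k^2$ sellers. A buyer signs only on arrival, so a buyer of phase $s$ signs with $j_t$ with probability at most $1/k^2$. Buyers of phases after $t$ generate nothing with $j_t$. Hence, at the end,
$$\mathbb Ev_{j_t}\le\sum_{s\le t}k\cdot\frac{2^s}{k^2}\le\frac2k\,2^t.$$

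For a buyer $i$ of phase $t$, the guarantee for $(i,j_t)$ now gives $\mathbb Eu_i\ge(\kappa-2/k)2^t$. Since $u_i\le2^t$, she is matched at the end with probability at least $\kappa-2/k$. There are $k^3$ buyers and $2k^2$ sellers, so $k^3(\kappa-2/k)\le2k^2$. ∎

The following algorithm attains this rate for arbitrary valuations. It first pays the sellers, and then protects each buyer in proportion to her remaining deficit.

**Proposition 4.3.** *Some algorithm with recourse $0$ has $\kappa^{\rm avg}\ge1/(6\sqrt m)$ on every instance with $m$ sellers.*

*Proof.* Put $\theta:=1/(2\sqrt m)$, $A_i:=\sum_ja_{ij}$, and $x_{ij}:=a_{ij}/A_i$. We ignore buyers with $A_i=0$.

*Paying the sellers.* In the first algorithm, each buyer $i$ independently proposes to one seller, choosing $j$ with probability $x_{ij}$. Each seller keeps its best proposer and receives the whole generated utility. Let $V_j^t$ be the expected utility of $j$ at time $t$ under this algorithm. It is determined by the first $t$ buyers and is non-decreasing in $t$.

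For $i\le t$, define
$$d_i^t:=\max\Bigl\{0,\ \max_j(\theta a_{ij}-V_j^t)\Bigr\},\qquad y_i^t:=d_i^t/A_i.$$
Both are non-increasing in $t$. We claim that
$$y_i^t\le\frac1{2m}\qquad\text{and}\qquad\sum_{i\le t}y_i^t\le\frac12.\tag{6}$$

Let $X_j:=\{i\le t:\theta a_{ij}>V_j^t\}$. If $X_j$ is nonempty, then $V_j^t>0$. By Markov's inequality, some buyer of $X_j$ proposes to $j$ with probability at most $\theta$. By independence, this probability is at least $1-\exp(-\sum_{i\in X_j}x_{ij})$. Thus
$$\sum_{i\in X_j}x_{ij}\le-\ln(1-\theta)\le2\theta.$$
If $y_i^t>0$, the seller $j$ that attains the maximum in $d_i^t$ satisfies $i\in X_j$ and $y_i^t\le\theta x_{ij}$. So $y_i^t\le2\theta^2$ and $\sum_iy_i^t\le2m\theta^2$, which is (6).

*Protecting the buyers.* In the second algorithm, each buyer independently draws a uniform seller $s_i$ and a uniform number $\xi_i\in[0,1]$. She is *active* at time $t\ge i$ if $\xi_i<my_i^t$. On arrival she takes $s_i$, with the whole generated utility, provided that she is active and no earlier buyer who drew $s_i$ is still active. A buyer is therefore never displaced while she is active.

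Given $s_i$ and $\xi_i$, an earlier buyer blocks $i$ with probability at most $\sum_{i'<i}y_{i'}^i\le1/2$. If $i$ is active at time $n$, she has been active since her arrival. Hence
$$\mathbb Eu_i\ge\sum_j\frac1m\cdot my_i^n\cdot\frac12\,a_{ij}=\frac{d_i^n}2.$$

Run the first algorithm with probability $1/3$ and the second with probability $2/3$. Then every pair satisfies $\mathbb Eu_i+\mathbb Ev_j\ge(d_i^n+V_j^n)/3\ge\theta a_{ij}/3$. ∎

Proposition 4.3, together with Proposition 4.2 for $k=\lfloor\sqrt{m/2}\rfloor$, proves part 4 of Theorem 2.5. Sellers not used by the construction generate zero utility. The other two regimes of Theorem 4.1 are covered by the next result, proved in Appendix A.

**Proposition 4.4.** *With recourse $0$, one can guarantee $\kappa^{\rm avg}\ge1/(12\lceil n^{1/3}\rceil)$ given a bound $n\ge2$ on the number of buyers. One can guarantee $\kappa^{\rm avg}\ge1/(16\lceil\sqrt{2+\log W}\,\rceil)$ given a bound $W$ on the spread.*

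*Proof of Theorem 4.1.* For the lower bound, use the best of the three algorithms of Propositions 4.3 and 4.4. For the upper bound, apply Proposition 4.2 with
$$k=\bigl\lfloor\min\{\sqrt{m/2},\,n^{1/3},\,\sqrt{\log W}\}\bigr\rfloor\ge1.\qquad∎$$

Table 1 collects the results.

**Table 1.** Best worst-case approximate core guarantees with $m$ sellers and arbitrary valuations, for fixed $\varepsilon$ and large $m$. Here $C_\varepsilon=O(\varepsilon^{-4})$ is the constant given by Theorem 2.5. The two zeros in the first row are from [19], and the last row follows from [21].

| Recourse | ex-post | ex-ante | avg |
|---|---|---|---|
| $0$ | $0$ | $0$ | $\Theta(1/\sqrt m)$ |
| $1$ | $0$ | $\Theta(1/m)$ | $\Theta(\log\log m/\log m)$ |
| $C_\varepsilon\log m$ | $0$ | $\Theta(\log m/m)$ | $\ge1-\varepsilon$ |
| $m$ | $1$ | $1$ | $1$ |

## 5 Conclusions

In a static assignment game, every optimal matching can be priced so that it is stable. Online, the two goals separate. Free disposal secures a constant fraction of the optimal welfare, but an average core guarantee of only $\Theta(1/\sqrt m)$. Logarithmic amortized recourse is necessary for any constant average guarantee, and sufficient for guarantees arbitrarily close to $1$.

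Several questions remain. We have not determined the optimal dependence on $\varepsilon$. Our recourse bound is amortized, and a logarithmic bound for each individual buyer would be stronger. The instance of Proposition 3.6 has exponentially large spread, so the optimal recourse as a function of the spread is also open, as are the models with edge arrivals or departures.

## A Missing proofs

We use the theorem of Shapley and Shubik [21] in the following form: every matching of maximum total generated utility can be priced so that all utilities are non-negative and $u_i+v_j\ge a_{ij}$ for all pairs.

*Proof of Proposition 3.7.* For the lower bound on $\kappa^{\rm ante}$, with probability $r/m$ output a stable allocation after every arrival, and otherwise match nobody. An allocation has at most $m$ contracts, so this algorithm has recourse $r$ and ex-ante guarantee $r/m$.

For the other claims, take $m$ buyers and $m$ sellers with $a_{ij}=c^{\,im-j}$, where $c>2$. Let
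$$\sigma^t:=\{(t+1-j,\,j):1\le j\le t\}.$$
Suppose the matching at time $t$ is not $\sigma^t$. Take the smallest $j$ whose pair $(i,j)\in\sigma^t$ is missing. The buyers after $i$ and the sellers before $j$ are matched among themselves. So $i$ can only be matched with a seller after $j$, and $j$ only with a buyer before $i$. Both have utility at most $a_{ij}/c$, which gives $\kappa(u,v)\le2/c$.

Since $\kappa(u,v)\le1$ always holds, an algorithm with ex-ante guarantee $\kappa$ outputs $\sigma^t$ at time $t$ with probability at least $\kappa-2/c$. The matchings $\sigma^1,\dots,\sigma^m$ are disjoint and contain $m(m+1)/2$ pairs in total. At most $m$ pairs are formed on arrival. Hence
$$rm\ge\Bigl(\kappa-\frac2c\Bigr)\frac{m(m+1)}2-m.$$
Letting $c\to\infty$ gives $\kappa\le2(r+1)/(m+1)$, which is at most $4r/m$ for $r\ge1$.

If the ex-post guarantee is $\kappa>0$, choose $c>2/\kappa$. The algorithm must then output every $\sigma^t$, and the same count gives $r\ge(m-1)/2$.

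If $\kappa^{\rm avg}=1$ on every instance, the expected welfare is optimal at every time, so the matching is almost surely optimal. An optimal matching can be priced with $\kappa(u,v)=1>2/c$, so it equals $\sigma^t$. Again $r\ge(m-1)/2$. ∎

*Proof of Proposition 4.4.* *Bounded number of buyers.* Put $k:=\lceil n^{1/3}\rceil$ and give each seller $k$ numbered slots. Call a seller *full* if it has no free slot. Each arriving buyer permanently takes a slot at her best non-full seller, if there is one. This process is deterministic, and at most $n/k\le k^2$ sellers ever become full.

The first algorithm draws a slot number uniformly at the outset. It matches each seller with the occupant of that slot, who receives the whole generated utility. It gives $\mathbb Eu_i\ge a_{ij}/k$ whenever $j$ was not full when $i$ arrived.

The second algorithm applies Proposition 4.3 to a market with $k^2$ virtual sellers, the $h$-th of which stands for the $h$-th seller to become full. Buyer $i$ keeps her generated utilities with the sellers that were full when she arrived, and generates zero with the other virtual sellers. This instance is deterministic and is revealed online. Virtual contracts of value zero are not carried out. We obtain $\mathbb Eu_i+\mathbb Ev_j\ge a_{ij}/(6k)$ whenever $j$ was full when $i$ arrived.

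Running each algorithm with probability $1/2$ gives the guarantee $1/(12k)$.

*Bounded spread.* Put $k:=\lceil\sqrt{2+\log W}\,\rceil$. Let $b_{ij}$ be $a_{ij}$ rounded down to a power of $2$, with zeros unchanged. The $b_{ij}$ take at most $k^2$ positive values. Each seller keeps a record $\beta_j$, initially $0$.

Among the sellers with $b_{ij}>\beta_j$, an arriving buyer $i$ *marks* the $k$ with the largest $b_{ij}$, or all of them if there are fewer. She sets $\beta_j:=b_{ij}$ for each marked seller. This process is deterministic, and each seller is marked at most $k^2$ times.

In both algorithms below, each buyer independently takes at most one of her marked sellers, displacing its partner.

- In the first, she takes each marked seller with probability $1/k$, and the seller receives the whole generated utility. The last buyer to mark $j$ is never displaced from $j$, so $\mathbb Ev_j\ge\beta_j/k$.
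- In the second, she takes each marked seller with probability $1/(2k^2)$ and keeps the whole generated utility. She is later displaced with probability at most $k^2/(2k^2)=1/2$.

Consider a pair $(i,j)$ at the end. If $b_{ij}\le\beta_j$, the first algorithm gives $\mathbb Ev_j\ge b_{ij}/k$. Otherwise, $i$ did not mark $j$ although it was a candidate, so she marked $k$ sellers worth at least $b_{ij}$ to her. The second algorithm then gives
$$\mathbb Eu_i\ge k\cdot\frac1{2k^2}\cdot\frac12\,b_{ij}=\frac{b_{ij}}{4k}.$$
Running each algorithm with probability $1/2$, and using $b_{ij}\ge a_{ij}/2$, gives the guarantee $1/(16k)$. ∎
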